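# Global to Local: The Limits of Data-Agnostic Initialization for Transformers on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Makkuva et al. found an open region of initializations from which their canonical single-layer transformer learns every binary Markov chain. Their analysis keeps the output bias exactly optimal throughout training. We show that the conclusion depends on this step. If the bias is trained η times faster than the other parameters, for any finite η ≥ 1, the region collapses to one explicit curve. The best worst-case success probability of a random initialization with a density is then exactly 1/2. Recovering the region for tokens of frequency δ requires η = Θ(log(1/δ)). Training the attention scalar restores an open data-agnostic region, whose boundary is given by the Airy function. The same boundary yields all basins of the optimal-bias flow with attention, which were left open. It also carries trajectories that diverge like $t^{1/3}$, contradicting the claim that this flow always converges.

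## 1 Introduction

Markov chains are among the few data models for which the training of a transformer can be followed exactly. On binary chains, a weight-tied single-layer transformer has bad local minima that predict the unigram distribution [2]. For a canonical low-rank version of the model, Makkuva et al. [1] determine which initializations lead to these minima. They deduce a guideline: an explicit open region $\mathcal I_{\rm common}$ leads to a global minimum for every chain.

The derivation replaces the output bias by its optimal value at every instant, a step that [1] treats as free of loss of generality. The basins are also found only with attention switched off. This paper determines how far the results extend in both directions.

- ***Lower bounds:*** At every finite bias speed, the data-agnostic region collapses to a curve, and the whole curve survives (Thm. 1). Randomization achieves exactly 1/2 (Thm. 2). The bias speed that repairs the guideline is logarithmic in the token frequency (Thm. 3).
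- ***Guidelines:*** With attention, an open data-agnostic region exists at every finite bias speed. For nonnegative feed-forward weight, we find it exactly (Thm. 4).
- ***Basins and a counterexample:*** We classify all trajectories of the flow with attention in [1], and find a surface of initializations on which its convergence theorem fails (Thm. 5).

All results concern the canonical model, as do the dynamical theorems of [1].

**Notation.** We write $\sigma$ for the sigmoid, $k_-=\max(-k,0)$, and $\mathrm{Ai},\mathrm{Bi}$ for the Airy functions. Dots denote time derivatives. The letter $e$ always denotes the embedding scalar.

## 2 Problem Setting

**Input data.** The input is a stationary chain on $\{0,1\}$ with switching probabilities $p=P_{01}$ and $q=P_{10}$ in $(0,1)$. Its marginal is $(\pi_0,\pi_1)=(q,p)/(p+q)$. Put
$$z_0^\star=\log\tfrac p{1-p},\qquad z_1^\star=\log\tfrac{1-q}q,\qquad \bar b=\log\tfrac pq .$$
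Then $z_0^\star<\bar b<z_1^\star$ if $p+q<1$, and the order is reversed if $p+q>1$.

**Transformer architecture.** The model of [1, Secs. 3 and 4.1] has an embedding scalar $e$, a feed-forward weight $w$, an attention scalar $a$ and a bias $b$. Its logit after token $i\in\{0,1\}$ is
$$z_i=b+(i-\tfrac12)hu+\tfrac12(u-1)|h|,\qquad h=e^2(1+ae^2),\quad u=1+2w|w|. \tag{1}$$
Without attention, $a$ is fixed at $0$. We write $s=z_1-z_0=hu$.

**Loss and training.** The next-token loss is
$$L=\pi_0\big[\log(1+\exp z_0)-pz_0\big]+\pi_1\big[\log(1+\exp z_1)-(1-q)z_1\big].$$
Its minimum $L_\star$ is attained at $(z_0^\star,z_1^\star)$. The unigram loss $L_\pi$ is its value at $(\bar b,\bar b)$, and $L_\pi>L_\star$ when $p+q\ne1$. The function $\varphi(s)=\min_bL$ is strictly convex, with $\varphi(0)=L_\pi$ and minimizer $s^\star=z_1^\star-z_0^\star$. Hence
$$s\,(p+q-1)\ge0\ \Longrightarrow\ L\ge L_\pi. \tag{2}$$

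For $\eta\in[1,\infty)$, the flow $\mathrm{GF}_\eta$ is gradient flow on $L$ in which the bias moves by $\dot b=-\eta\,\partial_bL$. Ordinary gradient flow is $\eta=1$. The flow of [1], denoted $\mathrm{GF}_\infty$, is gradient flow on $\varphi(s)$.

A trajectory **learns** the chain if $L\to L_\star$. It is **trapped** if it converges to a local minimum with loss $L_\pi>L_\star$. An initialization is **data-agnostic** if it learns every chain. If $e_0=0$, then $s=0$ forever, so such a point is never data-agnostic.

**Our objective.**

> *(Q): Which initializations remain data-agnostic when the bias is trained, and what changes when attention is trained too?*

## 3 Canonical Parameterization with a Trained Bias

We start without attention, so $h=e^2$. Define $k=2u-1$ and the residuals
$$r_0=\pi_0\big(p-\sigma(z_0)\big),\qquad r_1=\pi_1\big(1-q-\sigma(z_1)\big).$$
Each $r_i$ has the sign of $z_i^\star-z_i$. We have $z_0=b-h/2$ and $z_1=b+kh/2$, and $\mathrm{GF}_\eta$ reads
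$$\dot h=\tfrac12m(h)(kr_1-r_0),\qquad \dot u=8h|1-u|\,r_1,\qquad \dot b=\eta(r_0+r_1), \tag{3}$$
with $m(h)=4h$. Other functions $m$ will arise with attention. Let $\Psi(h)=\int_0^h4x\,dx/m(x)$, which here equals $h$. For $u<1$, that is $w<0$, set
$$A(u)=-\tfrac u2-\tfrac12\log(1-u),\qquad B(u)=-\tfrac u2-\tfrac14\log(1-u),$$
$$E=\Psi(h)-A(u),\qquad F=\Psi(h)-B(u).$$
The function $A$ increases with $|u|$ on each side of $A(0)=0$, and $B(u)\ge|u|/4$ for $u\le0$. Up to a constant, $E$ is the energy that is conserved in [1], and
$$\mathcal I_{\rm common}=\{u<1,\ E>0\}.$$

**Lemma 1 (Energy drift).** *Along (3) with $u<1$,*
$$\dot E=-\tfrac2\eta\,h\,\dot b,\qquad \dot F=-2hr_0 .$$

*Proof.* Differentiation gives $\dot\Psi=2h(kr_1-r_0)$, $\dot A=4hur_1$ and $\dot B=2hkr_1$. ∎

Thus energy is lost whenever the bias rises. The second function $F$ defines a curve inside $\mathcal I_{\rm common}$:
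$$\Gamma=\{u<0,\ F=0\}=\Big\{(e,w):\ w<-\tfrac1{\sqrt2},\ \ e^2=w^2-\tfrac12-\tfrac14\log(2w^2)\Big\}.$$

## 4 Learning Dynamics

Throughout, $\theta_0$ is the initialization, and $h_0,u_0,s_0,E_0,F_0$ are initial values.

**Theorem 1 (The region collapses to a curve).** *Consider the model without attention.*

*(i) Let $e_0\ne0$, $(e_0,w_0)\notin\Gamma$ and $b_0\in\mathbb R$. There is $C=C(\theta_0)$ such that, for every $\eta\in[1,\infty)$, $\mathrm{GF}_\eta$ is trapped on every chain that satisfies $\log(p/q)\ge C\eta$ and*
$$p+q<1\ \text{ if } u_0<0\text{ and }F_0<0,\qquad p+q>1\ \text{ otherwise}.$$

*(ii) Let $(e_0,w_0)\in\Gamma$. For all sufficiently large $b_0$, the initialization is data-agnostic for every $\eta\in[1,\infty)$.*

*Proof sketch.* When token 0 is rare, $r_0$ is negligible at first. The bias rises while $F$ is almost conserved. Off $\Gamma$, this drives $E$ below zero. The sign of $u$ is then locked, so one sign of the correlation can no longer be learned. On $\Gamma$, the first phase heads for the saddle $h=u=0$, but it cannot lock the sign. See App. B. ∎

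The curve $\Gamma$ has no rational point, because the logarithm of a positive rational other than 1 is irrational. So no floating-point initialization is data-agnostic.

**Theorem 2 (Randomization achieves exactly one half).** *Without attention, for every $\eta\in[1,\infty)$,*
$$\max_\mu\ \inf_{p,q}\ \Pr_{\theta_0\sim\mu}\big[\mathrm{GF}_\eta\text{ learns the chain}\big]=\tfrac12,$$
*where $\mu$ ranges over distributions with a density on $\mathbb R^3$.*

**Theorem 3 (The required bias speed).** *Without attention, let $(e_0,w_0)\in\mathcal I_{\rm common}\setminus\Gamma$ and $b_0\in\mathbb R$. There are $c,C>0$, depending only on $\theta_0$, such that for all $\delta\in(0,1/4]$:*

*(i) if $1\le\eta\le c\log(1/\delta)$, then $\mathrm{GF}_\eta$ is trapped on some chain with $\min_i\pi_i=\delta$;*

*(ii) if $\eta\ge C\log(1/\delta)$, then $\mathrm{GF}_\eta$ learns every chain with $\min_i\pi_i\ge\delta$.*

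*Proof.* Both theorems are proved in App. B. ∎

**Key insights.** The limits $\eta\to\infty$ and $\delta\to0$ do not commute. Taking $\eta\to\infty$ first gives the guideline of [1]. At any fixed $\eta$, no initialization with a density beats guessing the sign of $p+q-1$. The hard chains have a rare token, so their loss gap $L_\pi-L_\star$ is small. The error in the predicted log-odds after that token can nevertheless be arbitrarily large.

### 4.1 Gradient Flow with Attention

Now $a$ is trained as well. The loss depends on $(e,a)$ only through $h$. So for every chain and every $\eta$, the pair $(e,a)$ stays on one integral curve of $\nabla h$, which we call its **leaf**.

Let $\lambda=4^{1/3}$, and let $\zeta_1$ be the largest zero of $\mathrm{Ai}$. Define a function $X$ parametrically by
$$a=\frac{\mathrm{Ai}'(\zeta)}{\lambda\,\mathrm{Ai}(\zeta)},\qquad X(a)=4a^2-\lambda\zeta,\qquad \zeta>\zeta_1 .$$
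We call $e^2=X(a)$ the **Airy curve**. A point is *above* it if $e^2>X(a)$, and *below* it if $0<e^2<X(a)$. It meets $a=0$ at $|e|=1.2717\ldots$

**Lemma 2 (Leaves).** *The function $X$ is defined and positive on $\mathbb R$, and $X(a)\sim1/(2|a|)$ as $a\to-\infty$. With $\alpha=\lambda a$ and $\zeta=(4a^2-e^2)/\lambda$, the ratio*
$$\frac{\mathrm{Ai}'(\zeta)-\alpha\,\mathrm{Ai}(\zeta)}{\mathrm{Bi}'(\zeta)-\alpha\,\mathrm{Bi}(\zeta)}\in\mathbb R\cup\{\infty\}$$
*is constant on leaves. Each leaf with $e\ne0$ is parameterized by $h$, and is of one of three types.*

*(i) Below the Airy curve, $h$ ranges over $(0,\infty)$, and the leaf ends at a point $(0,a_\dagger)$ as $h\to0$.*

*(ii) On the Airy curve, $h$ ranges over $(0,\infty)$, and $a\to-\infty$ as $h\to0$.*

*(iii) Above the Airy curve, $h$ ranges over $\mathbb R$, and $\|\nabla h\|$ is bounded away from zero.*

In types (i) and (iii), let $(e_\dagger,a_\dagger)$ be the point of the closed leaf with $h=0$. Define $E$ and $F$ as before, using
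$$\Psi=e^2-2a^2-(e_\dagger^2-2a_\dagger^2).$$

For finite $\eta$, the loss has a kink where $h$ changes sign. There we allow any absolutely continuous solution of the flow with $\mathrm{sign}(0)\in[-1,1]$.

**Theorem 4 (Attention restores an open region).** *Let $\eta\in[1,\infty)$ and $b_0\in\mathbb R$.*

*(i) If $w_0\ge0$, the initialization is data-agnostic if and only if $e_0^2>X(a_0)$.*

*(ii) Above the Airy curve, no trajectory is trapped, whatever the value of $w_0$.*

*(iii) Below the Airy curve, Theorem 1(i) holds with $\Gamma$ replaced by the null set $\{u_0<0,\ F_0=0\}$.*

For example, $(e_0,w_0,a_0)=(1.3,1,0)$ is data-agnostic. Without attention, this sign of $w_0$ fails on every chain with $p+q>1$.

**Theorem 5 (All basins with attention).** *Let $e_0\ne0$ and $p+q\ne1$. Then $\mathrm{GF}_\infty$ converges to a global minimum, unless $s_0(p+q-1)\ge0$ and one of the following holds.*

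*(i) The initialization is below the Airy curve, and either $w_0\ge0$ or $E_0<0$. Then the flow is trapped.*

*(ii) The initialization is off the Airy curve, $w_0<0$ and $E_0=0$. Then the flow converges to the saddle $(e,w,a)=(e_\dagger,-1/\sqrt2,a_\dagger)$.*

*(iii) The initialization is on the Airy curve and $w_0\ge0$. Then the flow diverges, with*
$$a_t\sim-\big(\tfrac34\pi_0\pi_1(p+q-1)\,t\big)^{1/3},\qquad L-L_\pi=\Theta(t^{-1/3}).$$

*Proof.* Lemma 2 and both theorems are proved in App. C. ∎

Theorem 5 answers the question on basins in [1, Sec. 4.1]. Theorem 3 of [1] asserts convergence from every initialization in $\mathbb R^3$. For $p+q\ne1$, that assertion fails exactly in case (iii).

## 5 A Concrete Instance

The failure does not need extreme probabilities. Take $(e_0,w_0,b_0)=(1,-1/\sqrt2,0)$, which lies well inside $\mathcal I_{\rm common}$, and train without attention at $\eta=1$. *The flow is trapped on every chain with $q\le1/30$ and $p+q>1$.*

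To see this, let $\tau=-\log(1-u)$, so that $\tau$ starts at 0 and $\dot\tau=8hr_1$. Consider the initial period during which $\tau\le4$ and $z_1\le2.1$. Since $\sigma(-2.1)>3q$, we have $r_1\ge2\pi_1q$. Hence $u\ge0$ and $z_0\le z_1<z_1^\star<z_0^\star$, which gives $0<r_0\le\pi_0p\le r_1/2$.

By Lemma 1, $1-\tau/8\le F\le1$. Since $h=F-u/2+\tau/4$, it follows that $1/2+\tau/8\le h\le2$. Therefore $db/d\tau\le1.5/(4+\tau)$, and so
$$z_1\le1.5\log2+1<2.1 .$$
The period thus ends with $\tau=4$. At that time $k>0$ and $E=F-1<0$, and Lemma 5 in App. A applies.

## 6 Related Works

The closest work is [1], which supplies the model, the energy $E$ and the question of data-agnostic initialization. It builds on the landscape analysis in [2]. Other related work falls into three groups.

(i) **Training on Markov data.** Stagewise attention dynamics are studied in [3], and jointly trained embeddings with noise and weight decay in [4]. These works use other models and do not address a single initialization that learns all chains.

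(ii) **Conservation laws and time scales.** Marcotte et al. [5, 6] classify the quantities that gradient flow conserves for several architectures. Eliminating a convex block of parameters is the variable projection method [7], and its dynamical form is the two-timescale regime [8]. Theorem 3 gives the exact order of the time-scale ratio needed here. The early dominance of a majority group is analyzed in [9]. Meister et al. [10] initialize the bias from token frequencies, which is not data-agnostic.

(iii) **Divergent flows.** Gradient flows of neural networks can escape to infinity [11, 12]. Theorem 5 locates the escaping set exactly, as a boundary between basins. The reduction of a Riccati equation to Airy's equation is classical, and the same special solution governs slow passage through a fold [13].

## 7 Conclusion

The initialization guideline of [1] does not hold uniformly over chains at any finite bias speed. Without attention only a curve survives, and with attention the Airy curve marks where an open data-agnostic region begins. Two questions remain. For finite $\eta$ and $w_0<0$ above the Airy curve, we have not determined which trajectories approach the saddle. We also do not know whether the collapse has an analogue in the unrestricted softmax transformer.

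## Appendix A. Technical lemmas

We study (3) with $h_0>0$ under the following hypothesis, which $m(h)=4h$ satisfies.

**(M)** The function $m$ is $C^1$ on $[0,\infty)$ and positive on $(0,\infty)$, and $m(h)\sim4h$ at $0$. Both $m$ and $\Psi$ tend to infinity. Moreover $m'>0$ wherever $m\ge4$.

The flow exists for all time because $\int\|\dot\theta\|^2dt\le\eta L(\theta_0)$. By uniqueness, $h$ stays positive and $u-1$ keeps its sign. We may assume $(r_0,r_1)\neq(0,0)$ at all times, since otherwise the flow rests at a global minimum.

Let $\Phi'=1/m$, so that $\Phi(0^+)=-\infty$, and put $v=\Phi(h)+b/(2\eta)$. Direct calculation gives
$$\dot v=ur_1,\qquad \dot A=4h\dot v\quad(u<1), \tag{4}$$
$$-\dot L=\eta\bar r^2+m(h)(ur_1-\bar r/2)^2+8h^2|1-u|r_1^2,\qquad \bar r=r_0+r_1. \tag{5}$$

Since $\bar r=\pi_1-\pi_0\sigma(z_0)-\pi_1\sigma(z_1)$, the bias rises when both logits are below $\bar b$ and falls when both are above. Also $|z_i-b|\le h/2+|s|$. So on any interval starting at time $T$,
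$$h/2+|s|\le M\text{ throughout}\ \Longrightarrow\ |b-\bar b|\le\max(|b_T-\bar b|,M). \tag{6}$$

**Lemma 3 (How learning can fail).** *If the flow does not learn, then $p+q\ne1$, and $(h,u,b)\to(0,u_\infty,\bar b)$ for some finite $u_\infty$. For large $t$, both $u$ and $r_0$ have the sign of $p+q-1$, and $r_1$ has the opposite sign. If $u_\infty\ne0$, the flow is trapped.*

*Proof.* The logits are bounded because $L$ decreases, and $(r_0,r_1)$ stays away from zero. Choose $t_n\to\infty$ with $\dot L(t_n)\to0$. Along this sequence $\bar r\to0$, so $|r_1|$ is bounded below.

If $h$ were bounded below along a subsequence, the third term of (5) would force $u\to1$, and the second term could not vanish. So $h\to0$. The second term then gives $\sqrt h\,u\to0$. Hence $s\to0$ and $b\to\bar b$ along $t_n$. Thus $\lim L=L_\pi$, and $p+q\ne1$.

At $z_0=z_1=\bar b$ we have $r_1=-r_0=\pi_0\pi_1(1-p-q)$. Choose $\epsilon,c>0$ such that $|r_1|\ge c$ and $|\bar r|\le c/2$ on
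$$U=\{|b-\bar b|<\epsilon,\ h^2+s^2<\epsilon^2\}.$$
We claim that on $U$ the derivative
$$\tfrac d{dt}(h^2+s^2)=2h(1+u^2)m(h)(ur_1-\bar r/2)+16sh^2|1-u|r_1$$
is $O(|\dot L|)$. The last summand is bounded by a multiple of the third term of (5). If $|u|<1/2$, the first summand is $O(h^2)$, so it is bounded in the same way. If $|u|\ge1/2$, then $|ur_1-\bar r/2|\ge c|u|/2$ and $h(1+u^2)\le5\epsilon|u|$. The first summand is then bounded by a multiple of the second term of (5). This proves the claim.

The loss remaining to be dissipated after $t_n$ tends to zero. By the claim and (6), the flow stays in $U$ after $t_n$ for large $n$, and $h,s\to0$ and $b\to\bar b$ as $t\to\infty$. This gives the signs of the residuals.

So $u$ is eventually strictly monotone, or identically 1. Since $v\to-\infty$, (4) forces $ur_1<0$ eventually. Then $|u|$ is nonincreasing, and $u$ converges. If $u_\infty\ne0$, the limit is a local minimum by (2). ∎

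Put $\kappa=\eta-m(h)k/4$. It is positive whenever $u\le1/2$.

**Lemma 4 (Signs of the residuals).**

*(i) On an interval where $\kappa>0$, the product $r_0r_1$ has at most one zero, and its derivative there is negative.*

*(ii) Let $u<1$. If $r_0\ge0\ge r_1$ and $\kappa\ge0$ at time $T$, then $r_0>0>r_1$ for all $t>T$.*

*(iii) If $p+q<1$ and the flow does not learn, then $u<0$ at all times.*

*Proof.* By (3),
$$\dot z_0=K_0r_0+\kappa r_1,\qquad \dot z_1=\kappa r_0+K_1r_1,$$
where $K_0,K_1$ are continuous along the trajectory. Also $\dot r_i=-\pi_i\sigma'(z_i)\dot z_i$.

(i) At a zero of $r_i$, the derivative of $r_0r_1$ equals $-\pi_i\sigma'(z_i)\kappa r_{1-i}^2<0$.

(ii) Suppose $r_0\ge0\ge r_1$ and $\kappa=0$. Then $0<k<1$ and $m>4$, so $m'>0$. Also $\dot h<0$ and $\dot k\le0$. Hence $\dot\kappa>0$. In particular, $\kappa>0$ just after $T$.

While $\kappa>0$, the vector $(r_0,-r_1)$ solves a linear system with positive off-diagonal coefficients, so both of its entries are positive. By the previous paragraph, $\kappa$ cannot return to zero.

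(iii) Otherwise, by Lemma 3, $u$ has a last zero $t_1$, and $r_1(t_1)\le0$. At that time $z_0=z_1\ge z_1^\star>z_0^\star$, so $r_0(t_1)<0$. Also $r_0<0$ for large $t$. By (i), $r_0<0$ on all of $[t_1,\infty)$. So $F$ increases from $F(t_1)=\Psi(h)>0$. But $F\to-B(u_\infty)\le0$, a contradiction. ∎

**Lemma 5 (Trapping).** *Suppose that at time $T$ we have $u<1$, $r_1>0$ and $E+h^2k_-<0$. The flow is trapped if, at that time, either*

*(i) $p+q<1$, $u<0$ and $b<\bar b$; or*

*(ii) $p+q>1$ and $u>0$.*

*Proof.* By (2) and Lemma 3, it suffices to keep $u$ bounded away from zero.

We first derive an estimate. Suppose that on $[T_1,t]$ we have $ur_1\le0$, $h\le h_1$ and $b\ge b_1-2\eta\beta$. Here $\beta\ge0$, and $h_1,b_1,k_1$ denote values at $T_1$. The quantity $d=v(T_1)-v$ is nondecreasing, and $\Phi(h)\le\Phi(h_1)+\beta-d$. By (4), the decrease of $A$ is at most
$$4\beta h_1+\int_0^\infty4\Phi^{-1}(\Phi(h_1)-y)\,dy=4\beta h_1+\Psi(h_1).$$
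Therefore
$$A(u_t)\ge-E(T_1)-4\beta h_1. \tag{7}$$

(i) Consider the period after $T$ during which $u<0$. At a first zero of $r_1$ we would have $z_0>z_1=z_1^\star>z_0^\star$. This gives $r_0<0$ and $\dot r_1>0$, which is impossible. So $r_1>0$ and $v$ decreases.

Since $z_1<z_0<b$, the bias rises whenever $b\le\bar b$. Hence $b\ge b_T$, and so $h\le h_T$. Now (7) with $T_1=T$ and $\beta=0$ gives $A(u)\ge-E(T)>0$.

(ii) While $r_1\ge0$, the variable $u$ is nondecreasing and $z_0<z_1\le z_1^\star<z_0^\star$, so $r_0>0$. Hence $E$ decreases. Also $h^2k_-$ does not increase, because $\dot h<0$ when $k<0$. If $r_1$ never vanishes, we are done.

Otherwise, let $T_1$ be its first zero. There $\dot z_1=\kappa r_0\ge0$, so Lemma 4(ii) gives $r_0>0>r_1$ for all later times. Thus $k$ decreases, and $z_1>z_1^\star=z_1(T_1)$ gives
$$b-b_1>\tfrac12(h_1k_1-hk). \tag{8}$$

While $u>0$, the function $v$ decreases, and we claim that $h\le h_1$. This is clear while $k\ge0$, since then $\dot h<0$. If $k<0$ and $h>h_1$, then (8) gives $b>b_1$. This would imply $v>v(T_1)$, which is false.

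It follows that $hk-h_1k_1\le h_1(k_1)_-$. By (8), we may apply (7) with $\beta=h_1(k_1)_-/(4\eta)$. Since $\eta\ge1$, this gives
$$A(u)\ge-E(T_1)-h_1^2(k_1)_->0.\qquad∎$$

## Appendix B. Gradient flow analysis without attention

### B.1 Proof of Theorem 1(i)

This proof uses only (M). If $w_0\ge0$, then $u\ge1$ forever. By (2) and Lemma 3, the flow is trapped on every chain with $p+q>1$. Assume from now on that $u_0<1$.

While $r_1>0$, use the clock $\tau=\int r_1dt$ and put $\varepsilon=r_0/r_1$. Then
$$\frac{dh}{d\tau}=\tfrac12m(h)(k-\varepsilon),\qquad \frac{du}{d\tau}=8h(1-u),\qquad \frac{db}{d\tau}=\eta(1+\varepsilon). \tag{9}$$
Define the open sets
$$O_\pm=\{h>0,\ u<1,\ \pm u>0,\ E+h^2k_-<0\}.$$

**The unperturbed system.** Set $\varepsilon=0$. Then $F$ is conserved and $u$ increases strictly. There are two possibilities.

- If $u\to1$, then $E=F_0+\frac14\log(1-u)\to-\infty$ and eventually $k>0$. The solution enters $O_+$.
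- If $u\to u_\infty<1$, then $\Psi(h)=F_0+B(u)$ converges. The solution exists for all $\tau$, and $\int h\,d\tau<\infty$. So $h\to0$, $B(u_\infty)=-F_0$ and $E\to-A(u_\infty)$.

If $u_0<0$ and $F_0<0$, then $B(u)\ge-F_0>0$ keeps $u$ negative and away from zero. The solution enters $O_-$. Every other initialization off $\Gamma$ has $u_0\ge0$ or $F_0>0$. In either case the limit of $u$ is positive, and the solution enters $O_+$.

**The true flow.** Fix a time $\tau_1$ at which the unperturbed solution lies in the relevant set $O_\pm$. By Grönwall's inequality, there are $\varepsilon_0\in(0,1)$ and $M$ with the following property. Whenever $|\varepsilon|\le\varepsilon_0$, the solution of the first two equations of (9) satisfies $|hk|\le M$ on $[0,\tau_1]$ and ends in that set. The constants $\tau_1,\varepsilon_0,M$ depend only on $\theta_0$.

Put $Z=|b_0|+2\eta\tau_1+M+1$, and suppose that
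$$q/p\le\tfrac12\varepsilon_0\,\sigma(-Z).$$
Since $\eta\ge1$, this holds when $\log(p/q)\ge C\eta$ for a suitable $C(\theta_0)$.

While $z_1\le Z$, we have $r_1\ge\pi_1\sigma(-Z)/2$ and $|r_0|\le\pi_0$, so $|\varepsilon|\le\varepsilon_0$. As long as also $\tau\le\tau_1$, (9) gives $b\le b_0+2\eta\tau_1$, and therefore $z_1<Z$. Hence the flow reaches $\tau=\tau_1$ in finite time. It is then in the relevant set $O_\pm$, with $r_1>0$ and $b<Z<\bar b$. Lemma 5 completes the proof. ∎

### B.2 Proof of Theorem 1(ii)

By Lemma 3, every chain with $p+q=1$ is learned.

**Chains with $p+q>1$.** We show that these are learned whenever $e_0\ne0$, $u_0<0$ and $F_0\le0$. Otherwise, by Lemma 3, $u$ has a first zero $t_1$, and $r_1(t_1)\ge0$. At that time $z_0=z_1\le z_1^\star<z_0^\star$, so $r_0(t_1)>0$. By Lemma 4(i), $r_0>0$ on $[0,t_1]$. Thus $F(t_1)<F_0\le0$, which contradicts $F(t_1)=h>0$.

**Chains with $p+q<1$.** Let $F_0=0$, and suppose that the flow does not learn. By Lemma 4(iii), $u<0$ at all times.

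If $r_0\le0$ initially, Lemmas 3 and 4(i) give $r_0<0$ for $t>0$. Then $F$ increases strictly from zero, although its limit is $-B(u_\infty)\le0$. So $r_0>0$ initially. This implies $b_0<\bar b+h_0/2$, and also $r_1>0$ initially. By Lemmas 3 and 4(i), $r_1>0$ at all times. Consequently $u$ increases, and
$$V=\log h+2b/\eta$$
decreases to $-\infty$. We will contradict this by bounding $h$ from below.

*An upper bound on $b$.* Since $z_1<z_0<b$, we have $b\ge\min(b_0,\bar b)\ge b_0-h_0/2$. Monotonicity of $V$ gives $h\le h_0\exp h_0$. With $M=(\frac12+|u_0|)h_0\exp h_0$, the argument for (6) gives $b\le\bar b+M$.

*A lower bound on $F$.* From $z_0>z_1$ and $p<1-q$ we get $r_0\le(q/p)r_1$. Therefore $\dot F\ge-(q/p)\dot u/4$. With $\omega=2|u_0|q/p$, this yields $F\ge-\omega/8$, and hence
$$h=F+B(u)\ge|u|/4-\omega/8 .$$

*The decrease of $V$.* By (4), $|\dot V|\le|u|\dot u/(2h)$. While $|u|\ge\omega$, we have $h\ge|u|/8$, so $V$ drops by at most $4|u_0|$ in total. As long as the overall drop is at most $4|u_0|+1$, the bound on $b$ and $\eta\ge1$ give
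$$h\ge h_{\min}:=h_0\exp\big(-4|u_0|-1-2(\bar b+M-b_0)\big).$$
The further drop while $|u|<\omega$ is then at most
$$\frac{\omega^2}{4h_{\min}}=\frac{u_0^2}{h_0}\exp\big(4|u_0|+1+2M-2b_0\big).$$
This expression does not depend on $p$, $q$ or $\eta$, and it is less than 1 for large $b_0$. So the overall drop never reaches $4|u_0|+1$, which contradicts $V\to-\infty$. ∎

### B.3 Proof of Theorem 2

Consider the two chains $(\frac12,q)$ and $(1-q^2,q)$. By Theorem 1(i), each initialization off the null set $\Gamma\times\mathbb R$ fails on at least one of them for all small $q$. By the reverse Fatou lemma, the two success probabilities have a sum whose limit superior as $q\to0$ is at most 1. This proves the upper bound.

Conversely, the open set $\{e_0\ne0,\ w_0>0\}$ learns all chains with $p+q\le1$, by Lemma 3. The nonempty open set $\{e_0\ne0,\ u_0<0,\ F_0<0\}$ learns all chains with $p+q\ge1$, by B.2. An equal mixture of densities on these two sets attains $1/2$. ∎

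### B.4 Proof of Theorem 3

Chains with $p/q=(1-\delta)/\delta$ exist on both sides of $p+q=1$, and they satisfy $\log(p/q)\ge\frac12\log(1/\delta)$. So (i) follows from Theorem 1(i).

For (ii), choose a closed ball $Q\subset\{h>0,\ u<1\}$ centered at $(h_0,u_0)$, and $\gamma\in(\frac12,1)$, such that $\gamma h>A(u)$ on $Q$. Put
$$M=3\max_Qh(\tfrac12+|u|),\qquad \ell=2(|b_0|+|\bar b|+M).$$
By (6), any two values of $b$ differ by at most $\ell$ for as long as $h/2+|s|\le M$. Since $|\bar b|\le\log(1/\delta)$, a large $C$ makes $\ell/\eta$ as small as we need. It also ensures $\kappa>0$ on $Q$ and $\exp(-2\ell/\eta)\ge\gamma$.

Suppose that the flow does not learn. By Lemma 3, there is a first time $T$ with $r_0r_1\le0$. Before $T$ the residuals share a sign, so
$$\int(|r_0|+|r_1|)\,dt=|\Delta b|/\eta\le\ell/\eta$$
while $(h,u)\in Q$. By (3), the pair $(h,u)$ therefore stays in $Q$ up to time $T$.

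We claim that $ur_1<0$ after $T$. For $p+q<1$, this follows from Lemmas 3 and 4(i, iii). Now let $p+q>1$. The pattern $r_1\ge0\ge r_0$ implies $z_1<z_0$, hence $u<0$ and $\kappa>0$. By Lemma 4(i) it would persist forever, contradicting Lemma 3. So $r_0\ge0\ge r_1$ at time $T$. By Lemma 4(ii), $r_1<0$ afterwards and $u$ decreases. Since $u$ is eventually positive, it is positive on $[T,\infty)$. This proves the claim.

Thus $|u|$ is decreasing after $T$, and $V=\log h+2b/\eta$ decreases to $-\infty$. While $h/2+|s|\le M$, we have
$$\gamma h_T\exp(V-V_T)\le h\le2h_T .$$
The upper bound keeps $h/2+|s|\le2M/3$, so both bounds hold forever. By (4),
$$A(u_T)\ge\int h\,|dV|\ge\gamma h_T .$$
This contradicts the choice of $Q$. ∎

## Appendix C. Gradient flow analysis with attention

### C.1 Proof of Lemma 2

Put $x=e^2$ and $y=1+2ax$. Along $\nabla h$, with parameter $\tau$,
$$x_\tau=4xy,\qquad a_\tau=x^2,\qquad h_\tau=m:=4xy^2+x^4,\qquad (x-2a^2)_\tau=4h .$$
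So $h$ increases along each leaf, and $\Psi'(h)=4h/m$. Each leaf is a graph solving
$$dx/da=4/x+8a. \tag{10}$$
In the variables $(\zeta,\alpha)$, this is the Riccati equation $d\alpha/d\zeta=\zeta-\alpha^2$. Its solutions are $\alpha=\psi'/\psi$ with $\psi''=\zeta\psi$. The ratio in the lemma is a ratio of two Wronskians, so it is constant.

Take $\psi=\mathrm{Ai}$. Since $\mathrm{Ai}'^2-\zeta\mathrm{Ai}^2=\int_\zeta^\infty\mathrm{Ai}^2>0$, the function $\alpha$ decreases on $(\zeta_1,\infty)$, and $X=\lambda(\alpha^2-\zeta)>0$. We have $\alpha\to+\infty$ as $\zeta\downarrow\zeta_1$. The standard expansion [14] gives
$$\alpha=-\sqrt\zeta-1/(4\zeta)+O(\zeta^{-5/2})\qquad(\zeta\to\infty).$$
So $X$ solves (10) on $\mathbb R$, and $X\sim1/(2|a|)$ at $-\infty$. On this leaf $h\sim1/(4|a|)$ as $a\to-\infty$.

By (10), every leaf extends to $a=+\infty$, with $x-4a^2$ increasing. Hence $h$, $m$ and $x-2a^2$ tend to infinity in that direction.

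For any other leaf, $d=x-X$ satisfies $d'=-4d/(xX)$. So $|d|$ grows as $a$ decreases.

- If $d<0$, then $X\to0$ forces $x$ to reach zero at a finite $a_\dagger$.
- If $d>0$, then $x$ is bounded away from zero, and so is $m\ge x^4$. By (10), $x\ge4a^2-O(|a|)$ as $a\to-\infty$. Hence $h\to-\infty$ and $x-2a^2\to\infty$. ∎

### C.2 Proof of Theorem 4

**Below the Airy curve.** Here $h>0$, and the flow is (3) with the function $m$ of the leaf. We check (M).

Near $a_\dagger$, the equation $da/dx=x/(4+8ax)$ is smooth. So $m$ is smooth at $h=0$, with $m=4h+O(h^2)$. Next, $y\to1$ at $a_\dagger$, and $y_\tau=2x^3>0$ wherever $y=0$. So $y>0$ on the whole leaf. Finally,
$$m_\tau=16xy\,(3y^2-2y+2x^3).$$
If this is nonpositive, then $y<2/3$ and $x^3\le1/6$, which gives $m<4$. The growth conditions were shown in C.1. Thus (M) holds, and B.1 proves (iii). The exceptional set is null because each $(e_0,a_0)$ determines exactly one $w_0$ in it.

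**Above the Airy curve.** Put $D=(r_1-r_0)/2$, and let $\xi\in[-1,1]$ be the selected value of $\mathrm{sign}(h)$. Since $\dot h=0$ almost everywhere on $\{h=0\}$, the chain rule applied to (1) gives, for almost every $t$,
$$-\dot L=\eta\bar r^2+m\big(uD+\tfrac12\xi(u-1)\bar r\big)^2+8|1-u|\big(hD+\tfrac12|h|\bar r\big)^2 .$$

Suppose that the flow does not learn. Along some sequence of times, the right side tends to zero. Then $\bar r\to0$, and $|D|$ is bounded below. As $m$ is bounded below, the second term gives $u\to0$. The third term then gives $h\to0$, and so $b\to\bar b$.

The accumulation point $(h,u,b)=(0,0,\bar b)$ is not a local minimum. Indeed, $p+q\ne1$ here, and $s$ takes both signs near this point. This proves (ii). If $w_0\ge0$, then $u\ge1$ forever, so $u\to0$ is impossible and the flow learns.

**The converse in (i).** If $w_0\ge0$ and $e_0^2\le X(a_0)$, then $s\ge0$ forever. By (2), no chain with $p+q>1$ is learned. ∎

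### C.3 Proof of Theorem 5

With $\rho=-\varphi'(s)$, the flow is
$$\dot h=mu\rho,\qquad \dot u=8h|1-u|\rho,\qquad \rho|_{s=0}=\pi_0\pi_1(1-p-q).$$
Unless the flow is stationary, $s$ moves strictly monotonically toward $s^\star$. Hence $\rho$ has constant sign, and $h$ and $u$ are eventually monotone.

Extend $A$ to $u>1$ by $A(u)=\frac12(u+\log(u-1))$. On the Airy curve, put $\Psi=e^2-2a^2$. Then $\Psi-A(u)$ is conserved whenever $u\ne1$.

**Boundedness.** If $|h|\to\infty$, then $u=s/h\to0$ and $\Psi\to\infty$, which violates conservation. So $h$ is bounded and $\Psi$ is bounded above. Since $A\to\infty$ as $|u|\to\infty$, the variable $u$ is bounded too.

The parameters can therefore escape only along the Airy curve, with $h\to0$ and $\Psi\to-\infty$. Conservation then requires $u\equiv1$ or $u\downarrow1$. This means $w_0\ge0$ and $s\downarrow0$, so $p+q>1$. Thus, outside case (iii), the flow converges to a critical point.

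**The limit.** The critical points that are not global minima are those with $e=0$ or $h=u=0$. All of them have $s=0$. So if $s_0s^\star>0$, or if $s$ passes through zero, the limit is a global minimum. If $s_0=0$, the flow leaves $\{s=0\}$ unless it starts at $h=u=0$, which falls under case (ii).

It remains to treat $s_0s^\star<0$. Then $|h|$ decreases and $|u|$ does not increase until $s$ reaches zero, in finite or infinite time. Off the Airy curve, $\Psi\ge0$, with equality only at $h=0$. Conservation shows which factor of $s=hu$ vanishes first.

- *The factor $u$ vanishes first* if $w_0<0$ and $E_0>0$. The same holds for every $w_0<0$ on the Airy curve, where $\Psi\to-\infty$ as $h\to0$. The point reached is not critical, so the flow passes through it.
- *Both vanish together* if, off the Airy curve, $w_0<0$ and $E_0=0$. The limit is a saddle because $s$ takes both signs nearby. This is case (ii).
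- *The factor $h$ vanishes first* if, off the Airy curve, $w_0\ge0$ or $E_0<0$. Above the curve, the point reached is not critical, and the flow passes through it. Below the curve, it has $e=0$ and $u(p+q-1)>0$, so it is a local minimum by (2). This is case (i).

**Divergence.** In case (iii), $u\ge1$ and $s>0$ at all times. So $\rho\le-\nu$, where $\nu=\pi_0\pi_1(p+q-1)>0$. Then
$$\dot a=u\rho X(a)^2\le-\nu X(a)^2,$$
which forces $a\to-\infty$. As shown above, $u\to1$ and $s\to0$. Therefore
$$\tfrac d{dt}a^3=3u\rho\,a^2X(a)^2\longrightarrow-\tfrac34\nu,\qquad L-L_\pi\sim\nu s\sim\frac{\nu}{4|a|}.$$
Both asymptotic formulas follow. ∎
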